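# ON THE PROBABILITY OF CORRECT IDENTIFICATION IN A SUPERSATURATED DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Lin (1995) asked how many active factors can be handled by a supersaturated design with maximum correlation $\rho$, and gave lower bounds for the probability of finding them. We determine the best attainable probability, up to an explicit error. Suppose that $p$ of the $k$ factors are active, and let $\lambda$ be the smallest eigenvalue of the correlation matrix of any $2p$ columns. If $p\rho^2\log k/\lambda$ is small, then every such design performs like an orthogonal design with the same number of runs, uniformly over the positions, signs and sizes of the effects. In particular, identification becomes possible when the smallest effect passes $\sqrt{2\log p}+\sqrt{2\log(k-p)}$ standard errors. Here $p\rho$ may be large and $\lambda$ may tend to zero, and best subset regression can miss this threshold by a power of $p$. When only $\rho$ is given, we find the order of the required effect size throughout the range $\rho<1/(2p-1)$. We also give the exact correlation bound for estimability in two-level designs.

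Key words: Alias; Coherence; Correct selection; Estimability; Minimax; Support recovery.

## 1 Introduction

A supersaturated design screens $k$ two-level factors in $n\le k$ runs, in the hope that only a small number $p$ of them matter. Constructions go back to Booth and Cox (1962), Lin (1993) and Wu (1993). The price of the small run size is aliasing: the estimate of each effect is contaminated by the other effects. This paper asks how high that price has to be.

Chen and Lin (1995) related it to the maximum absolute correlation $\rho$ between columns. They proved that any $p$ columns are independent if $\rho<1/(p-1)$, with equality allowed for odd $p$. They then bounded from below the probability that the active factors have the largest conventional estimates. Those bounds involve the expectations of the estimates, alias bias included, and they do not tell us what a better analysis could achieve.

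The same questions have since been studied in sparse regression. The rank condition reappears in Donoho and Elad (2003), and Cai, Wang and Xu (2010) show that $\rho<1/(2p-1)$ is the best condition on $\rho$ alone for recovery without noise. With noise, let $\theta$ be the smallest active effect, measured in standard errors. Orthogonal matching pursuit succeeds when $\theta^2$ is of order $\log k/\{1-(2p-1)\rho\}^2$ (Ben-Haim, Eldar and Elad, 2010; Cai and Wang, 2011), and this is essentially tight for that method (Amiraz, Krauthgamer and Nadler, 2021). Best subset regression succeeds when $\theta^2$ is of order $\log k/\lambda$, with $\lambda$ as in the abstract (see Guo, Zhu and Fan, 2020, for a refinement). For Gaussian random designs restricted only by an eigenvalue bound, Gao and Aragam (2025) show that such a dependence on the eigenvalue is minimax.

Exact constants are known for orthogonal designs (Butucea, Ndaoud, Stepanova and Tsybakov, 2018), for correlated estimates without bias (Gao and Stoev, 2020), and for randomly placed effects with sparse correlations (Ji and Jin, 2012). For fixed designs and arbitrary effects, the closest work is Ndaoud (2020). Its sharp results require all projections onto $3p$ factors to be asymptotically orthogonal, so that $\lambda\to1$.

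We shall show that near-orthogonality of the projections is not needed. Our main result, Theorem 3, bounds the best probability of correct identification from above and from below, for each individual design. Both bounds approach the orthogonal value as $p\rho^2\log k/\lambda$ becomes small. Theorem 4 treats the case where only $\rho$ is known. At $\rho=1/(2p)$, for example, the two guarantees quoted above call for $\theta^2$ of order $p^2\log k$ and $p\log k$, whereas the correct order is $\log k$.

The proofs use several known tools, which are credited where they appear. The new step is a count of the models that can compete with the true one. Few of them lie close to it, so a small part of the information in the data suffices to eliminate them all.

## 2 Estimability and Maximum Correlation

Let $\mathbf X=(\xi_1,\ldots,\xi_k)$ be an $n\times k$ matrix of $\pm1$'s whose columns each sum to zero, with $k\ge n$. The response is
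$$Y\sim N(\mu\mathbf 1+\mathbf X\beta,\ \sigma^2I).$$
Put $\rho_{ij}=\xi_i'\xi_j/n$ and $\rho=\max_{i\ne j}|\rho_{ij}|$, and let $\mathbf X_p$ be any submatrix of $p\ge2$ columns. The parity argument of Chen and Lin (1995) can be carried further, to give the exact bound.

**THEOREM 1** *Let $q$ be the largest even integer not exceeding $p$, and suppose $\rho\le1/(q-1)$. Then $\mathbf X_p$ has full rank unless $\rho=1/(q-1)$ and some $q$ of its columns sum to zero after changes of sign.*

Proof: Let $\mathbf X_ph=0$ with $h\neq0$. After reordering, changing signs and scaling, we have $h_i=1-d_i$ with $0\le d_i\le1$ and $d_1=0$. Put $D=\sum d_i$. Taking the inner product with the first column gives
$$1\le\rho\,(p-1-D).$$
If $p$ is even, this forces $D=0$ and $\rho=1/(q-1)$, as claimed.

If $p$ is odd, each row $x$ of $\mathbf X_p$ satisfies $\sum x_i=\sum d_ix_i$, and the left side is an odd integer. Hence $D\ge1$, which forces $D=1$ and $\rho=1/(q-1)$. Now $|\sum d_ix_i|=\sum d_i$ in every row, so the columns with $d_i>0$ are identical. If there is only one of them, the other $q$ columns sum to zero. If there are two, then $\rho=1$ and $q=2$, and these two sum to zero after a change of sign. Q.E.D.

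For odd $p$, the bound $1/(p-1)$ is thus replaced by $1/(p-2)$. For instance, if $\rho\le1/3$ and every four columns are independent, then every five are independent. The next lemma supplies the designs that show our results to be sharp.

**LEMMA 1** *Let a random $(n/2)\times k$ matrix of signs have independent rows, and let $r_{ij}$ be the expected average of the products of the entries in columns $i$ and $j$. If $n\zeta^2\ge8\log k$, then some realization, stacked on its negative, is a design with $|\rho_{ij}-r_{ij}|\le\zeta$ for all $i\ne j$.*

Proof: Stacking balances the columns and preserves the averages. By Hoeffding's inequality, the probability that some pair fails is at most $k(k-1)e^{-n\zeta^2/4}<1$. Q.E.D.

Let the rows of the first $q$ columns run equally often through all sign vectors with sum zero, and fill the other columns with independent fair signs. With $k=n$ large and $\zeta=1/(q-1)$, we obtain a design with $\rho=1/(q-1)$ in which $q$ columns sum to zero. So Theorem 1 is sharp for every $p$.

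To distinguish two sets of $p$ factors, we need their $2p$ columns to be independent (Srivastava, 1975), and with noise we need a quantitative version of this. From now on $1\le p\le k/2$. Write
$$U=\mathbf X/\sqrt n,\qquad G=U'U=I+H,\qquad L=\log(2k).$$
The norm $\|\cdot\|$ is Euclidean. The matrix $H$ has zero diagonal and entries bounded by $\rho$, so
$$\big|\,\|Uh\|^2-\|h\|^2\big|\le\rho\,(\|h\|_1^2-\|h\|^2).\tag{1}$$
The $k$ columns are dependent, so (1) gives $\rho>1/k$.

Let $\lambda$ be the smallest eigenvalue of any $2p\times2p$ principal submatrix of $G$. By (1), $\lambda\ge1-(2p-1)\rho$, although $\lambda$ can be positive for much larger $p$. When $\lambda>0$, put $\omega=\rho\sqrt{2p/\lambda}$. Every $h$ with at most $2p$ nonzero entries then satisfies
$$\|Hh\|_\infty\le\rho\|h\|_1\le\omega\|Uh\|.\tag{2}$$
The next section shows that $\omega$ controls the cost of aliasing.

## 3 Identifiability

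We take $p$ and $\sigma$ as known. Let $b=\sqrt n\,\beta/\sigma$, and let $y$ be the centered response divided by $\sigma$. Then
$$y=Ub+z,$$
where $z$ is standard normal on the orthogonal complement of $\mathbf 1$. Centering loses no information about $\beta$. In these units, the conventional estimates are
$$U'y=b+Hb+U'z,$$
and $Hb$ is the alias bias.

Suppose that $b$ has exactly $p$ nonzero entries. They form the active set $A$ and have signs $s_i$. A rule is *correct* if it reports $A$ and these signs. For $\theta>0$, define
$$P^*(\theta)=\sup_{\text{rules}}\ \inf_b\ \text{Prob}_b[\text{the rule is correct}].$$
The infimum is over all such $b$ with $\min_{i\in A}|b_i|\ge\theta$, and rules may be randomized.

Our benchmark is a probability of correct selection of the kind studied by Bechhofer (1954). For independent standard normal $Z_1,\ldots,Z_k$, let
$$Q(t)=\text{Prob}\Big[t+\min_{i\le p}Z_i>\max_{j>p}|Z_j|\Big]=\int_0^\infty\Phi(t-x)^p\,d\{2\Phi(x)-1\}^{k-p}.$$
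If all $k$ columns could be orthogonal, choosing the $p$ largest absolute estimates would guarantee probability $Q(\theta)$.

We first recall the method of pairwise tests between convex sets (see Goldenshluger, Juditsky and Nemirovski, 2015).

**LEMMA 2** *Let $K_1,\ldots,K_N$ be disjoint nonempty closed convex polyhedra, with distances $d_{ij}$. There is a rule which, given an observation from $N(x,vI)$ with $x\in K_i$, selects $i$ except with probability at most $\sum_{j\ne i}\exp\{-d_{ij}^2/(8v)\}$.*

Proof: For each pair of polyhedra, take the hyperplane that perpendicularly bisects a shortest segment between them. The polyhedron on the same side as the observation wins the comparison. Select the polyhedron that wins all its comparisons, if there is one. By convexity, $x$ lies on the side of $K_i$, at distance at least $d_{ij}/2$ from the hyperplane for $(i,j)$. The normal tail bound completes the proof. Q.E.D.

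Our rule has two parameters, $0<\eta\le1$ and $\delta>0$, and requires $\lambda>0$.

(a) Generate an independent copy $g$ of $z$, and put $y_1=y+\sqrt\eta\,g$ and $y_2=y-g/\sqrt\eta$. These are independent, with mean $Ub$ and noise variances $1+\eta$ and $1+1/\eta$.

(b) For each set $T$ of $p$ factors, let $c_T\in\mathbb R^k$ be the least squares coefficients of $y_1$ on the columns of $U$ in $T$, with zeros elsewhere. Form the corrected estimates $e_T=U'y_1-Hc_T$. Call $T$ a *candidate* if
$$\min_{i\in T}|e_{T,i}|>\max_{j\notin T}|e_{T,j}|+6\delta.$$

(c) To each candidate attach the polyhedron
$$K_T=\{Uc:\ c\text{ is zero outside }T,\ \|H(c-c_T)\|_\infty\le\delta\}.$$

(d) Apply Lemma 2 to these polyhedra and the observation $y_2$. Report the selected set $T$, the estimates $e_T$, and their signs on $T$. If nothing is selected, the rule fails.

The splitting in (a) comes from selective inference (Tian and Taylor, 2018; Rasines and Young, 2023). The correction in (b) is the usual debiasing step, as in Ndaoud and Tsybakov (2020). The next lemma shows that the polyhedra are disjoint and that few of them lie near any given one. Its proof uses Maurey's sampling argument (Pisier, 1981).

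**LEMMA 3** *Fix $y_1$ and a candidate $S$. For any other candidate $T$, let $d_T$ be the distance between $K_S$ and $K_T$, and put $R_T=2\omega^2Ld_T^2/\delta^2$. Then $R_T>32L$. For each positive integer $m$, at most $(2k)^m$ of these candidates have $R_T<m$.*

Proof: Let $T_1\ne T_2$ be candidates, and take $i\in T_1\setminus T_2$ and $j\in T_2\setminus T_1$. Adding the two defining inequalities gives
$$(|e_{T_1,i}|-|e_{T_2,i}|)+(|e_{T_2,j}|-|e_{T_1,j}|)>12\delta.$$
Therefore
$$\|H(c_{T_1}-c_{T_2})\|_\infty=\|e_{T_1}-e_{T_2}\|_\infty>6\delta.\tag{3}$$
A shortest segment from $K_S$ to $K_T$ gives a vector $h_T$, zero outside $S\cup T$, such that
$$\|Uh_T\|=d_T,\qquad\|H(c_T-c_S)-Hh_T\|_\infty\le2\delta.\tag{4}$$
By (2), (3) and (4), $\omega d_T\ge\|Hh_T\|_\infty>4\delta$. Hence $R_T>32L$.

Now consider the candidates with $R_T<m$, and let $D$ be the largest of their distances. By (2), $\|h_T\|_1\le\omega D/\rho$. So $Hh_T$ is a convex combination of the $2k$ vectors $\pm(\omega D/\rho)H_i$, where $H_i$ is the $i$th column of $H$. The entries of these vectors are bounded by $\omega D$.

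Draw $m$ of the vectors independently, with the weights of this convex combination, and average them. By Hoeffding's inequality, a given coordinate of the average differs from that of $Hh_T$ by more than $\delta$ with probability at most
$$2\exp\{-m\delta^2/(2\omega^2D^2)\}<2e^{-L}=1/k.$$
Thus some average is within $\delta$ of $Hh_T$ in every coordinate. By (4), it is within $3\delta$ of $H(c_T-c_S)$. By (3), no average can serve two candidates, and there are at most $(2k)^m$ averages. Q.E.D.

Write $z_1=y_1-Ub$ and $\tilde b=b+U'z_1$. The entries of $\tilde b$ are the estimates that $y_1$ would give if there were no alias bias.

**THEOREM 2** *Let $\lambda>0$, $0<\eta\le1$ and $\delta\ge8\omega L/\sqrt\eta$. For every $b$ with $p$ nonzero entries, the following holds outside an event of probability at most $(2k)^{-20}$. If*
$$\min_{i\in A}|\tilde b_i|>\max_{j\notin A}|\tilde b_j|+8\delta,\tag{5}$$
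*then the rule selects $A$, and $\|e_A-\tilde b\|_\infty\le\delta$.*

Proof: We have $e_A-\tilde b=H(b-c_A)$. Each coordinate of this vector is a linear function of $z_1$. Since $U(c_A-b)$ is an orthogonal projection of $z_1$, (2) bounds each of these functions by $\omega\|z_1\|$. Each coordinate is therefore normal, with mean zero and variance at most $2\omega^2$. Hence
$$\text{Prob}[\|H(b-c_A)\|_\infty>\delta]\le2k\,e^{-\delta^2/(4\omega^2)}\le e^{L-16L^2}\le(2k)^{-21},$$
where we used $L\ge\log4$.

Condition on a value of $y_1$ for which (5) holds and $\|H(b-c_A)\|_\infty\le\delta$. Then $A$ is a candidate and $Ub\in K_A$. The vector $y_2$ is independent of $y_1$, and its noise variance is at most $2/\eta$. Apply Lemma 2, and Lemma 3 with $S=A$. Since $\eta\delta^2\ge64\omega^2L^2$, the conditional probability of not selecting $A$ is at most
$$\sum_{T\ne A}e^{-\eta d_T^2/16}\le\sum_{T\ne A}e^{-2LR_T}\le\sum_{m>32L}e^{mL}e^{-2L(m-1)}\le2(2k)^{-42}.$$
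Here the candidates are grouped according to $m-1\le R_T<m$. The two error probabilities add to less than $(2k)^{-20}$. Q.E.D.

The entries of $\tilde b$ are still correlated. To compare them with independent estimates, put
$$M(w)=\max_{i\in A}(-s_iw_i)+\max_{j\notin A}|w_j|,$$
so that $Q(t)=\text{Prob}[M(Z)<t]$. The following lemma uses the smoothing method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2015).

**LEMMA 4** *Let $W\sim N(0,G)$, $\varepsilon^3\ge\rho$ and $\Delta=\varepsilon\sqrt L$. For all real $t$,*
$$Q(t-2\Delta)-28\varepsilon\le\text{Prob}[M(W)<t]\le\text{Prob}[M(W)\le t]\le Q(t+2\Delta)+28\varepsilon.$$

Proof: The function $M$ is the maximum of the $2p(k-p)\le e^{2L}$ linear forms $\ell(w)=\pm w_j-s_iw_i$. Put $\gamma=2L/\Delta$ and $F=\gamma^{-1}\log\sum_\ell e^{\gamma\ell}$. Then $M\le F\le M+\Delta$, and differentiation gives
$$\sum_i|\partial_iF|\le2,\qquad\sum_{i,j}|\partial_{ij}F|\le8\gamma.$$
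Let $\psi$ equal 1 up to $t+\Delta$ and 0 from $t+2\Delta$ on, with a rescaled copy of $1-10x^3+15x^4-6x^5$ in between. Its first two derivatives are continuous and bounded by $2/\Delta$ and $6/\Delta^2$. So $f=\psi\circ F$ satisfies
$$\sum_{i,j}|\partial_{ij}f|\le(24+32L)/\Delta^2\le56/\varepsilon^2.$$
For independent $W$ and $Z$, Gaussian integration by parts gives
$$Ef(W)-Ef(Z)=\frac12\sum_{i,j}H_{ij}\int_0^1E\,\partial_{ij}f(\sqrt x\,W+\sqrt{1-x}\,Z)\,dx.$$
This is at most $28\rho/\varepsilon^2\le28\varepsilon$ in absolute value. Since $f$ lies between the indicators of $\{M\le t\}$ and $\{M<t+2\Delta\}$, the upper bound follows. For the lower bound, exchange $W$ and $Z$ and replace $t$ by $t-2\Delta$. Q.E.D.

We can now state the main result.

**THEOREM 3** *For any design with $\lambda>0$, put*
$$\varepsilon=\Big(\rho+\frac{2p\rho^2\log(2k)}{\lambda}\Big)^{1/3}.$$
*If $\varepsilon\le1$, then for every $\theta>0$,*
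$$Q\big((1-\varepsilon)\theta-66\varepsilon\sqrt L\big)-29\varepsilon\ \le\ P^*(\theta)\ \le\ Q\big((1+\varepsilon)\theta+2\varepsilon\sqrt L\big)+28\varepsilon.$$
*The lower bound is achieved by a rule that does not depend on $\theta$.*

Proof: Use the rule with $\eta=\varepsilon$ and $\delta=8\varepsilon\sqrt L$. Theorem 2 applies because $\varepsilon^3\ge\omega^2L$. Write $\tilde b=b+\sqrt{1+\varepsilon}\,W$, where $W\sim N(0,G)$. If $M(W)<(1-\varepsilon)\theta-8\delta$, then
$$\min_{i\in A}s_i\tilde b_i-\max_{j\notin A}|\tilde b_j|\ge\theta-\sqrt{1+\varepsilon}\,M(W)>8\delta.$$
Outside the exceptional event of Theorem 2, the rule then reports $A$ with the correct signs. Lemma 4 and the inequality $(2k)^{-20}\le\rho\le\varepsilon$ give the lower bound.

For the upper bound, choose $A$ and its signs uniformly at random, and give every active effect the absolute value $\theta$. Maximum likelihood has the largest average probability of being correct. So $P^*(\theta)$ is at most the average probability that the true signed set maximizes the likelihood.

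On that event, replacing the signed column $s_iu_i$ of $U$ by $\pm u_j$, for $i\in A$ and $j\notin A$, cannot reduce the residual sum of squares. That is, $\|z\|^2\le\|z-\theta(\pm u_j-s_iu_i)\|^2$. With $W=U'z$, this reads
$$\pm W_j-s_iW_i\le\frac\theta2\,\|{\pm u_j}-s_iu_i\|^2\le(1+\rho)\theta.$$
Hence $M(W)\le(1+\varepsilon)\theta$, and Lemma 4 applies. Q.E.D.

With $G=I$, the last argument shows that $Q(\theta)$ is exactly the optimal value for an orthogonal design. Note also that $\lambda\le1$, so $\varepsilon\to0$ if and only if $p\rho^2\log k/\lambda\to0$.

**COROLLARY 1** *Put $\theta_0=\sqrt{2\log p}+\sqrt{2\log(k-p)}$.*

*(i) Along any sequence of designs with $p\rho^2\log k/\lambda\to0$, and for any fixed $0<c<1$,*
$$P^*((1+c)\theta_0)\to1,\qquad P^*((1-c)\theta_0)\to0.$$

*(ii) The condition in (i) holds whenever $(p_0-p)/\log k\to\infty$, where $p_0=(1+1/\rho)/2$.*

*(iii) There is an absolute constant $C$ such that every design with $\lambda>0$ satisfies*
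$$\sup_{\theta>0}|P^*(\theta)-Q(\theta)|\le C\varepsilon\log k.$$

Proof: The maximum of $m$ independent standard normal variables, or of their absolute values, is $\sqrt{2\log m}+O_P(1)$. Hence $M(Z)=\theta_0+O_P(1)$. Also $\theta_0$ is of order $\sqrt L$, and $k\to\infty$ because $\rho>1/k$. Theorem 3 now gives (i).

For (ii), we have $1\ge\lambda\ge1-(2p-1)\rho=2\rho(p_0-p)$ and $p\rho\le1$. It follows that $\varepsilon^3\le2L/(p_0-p)$.

For (iii), we may assume $\varepsilon\le1$. Put $m=k-p$ and $\Psi=2\Phi-1$. The density of $\max_{j>p}|Z_j|$ is $2m\Phi'\Psi^{m-1}$. It is at most $1+x$ at any $x\ge0$, because $2\Phi'(x)\le(1+x)\{1-\Psi(x)\}$ and $m\Psi^{m-1}(1-\Psi)\le1$. It is at most 1 when $x\ge\sqrt{2L}$. So $Q$ has Lipschitz constant at most $1+\sqrt{2L}$, and Theorem 3 gives the claim for $\theta\le10\sqrt L$. For larger $\theta$, use the monotonicity of $P^*$ and $Q$ together with $1-Q(10\sqrt L)\le2ke^{-25L/2}\le\varepsilon$. Q.E.D.

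If $\rho^2$ is of order $(\log k)/n$ and $\lambda$ stays away from zero, part (i) allows $p=o(n/\log^2k)$ active factors. This is far more than $1/\rho$.

Part (ii) uses $\rho$ alone, and no such guarantee can reach $p=p_0$. Indeed, the design following Lemma 1, with $q=2p$, has two signed sets with the same mean response, so that $P^*(\theta)\le1/2$ for all $\theta$. The next theorem covers every $p<p_0$, at the cost of constant factors.

**THEOREM 4** *Let $0<r<1/(2p-1)$ and $a=\min\{1,\ p(1-(2p-1)r)\}$.*

*(i) If $\rho\le r$ and $a\theta^2\ge10400L$, then $P^*(\theta)\ge1-e^{-a\theta^2/400}$.*

*(ii) If $a>2/3$, every design has $P^*(\theta)\le(6a\theta^2+2)/\log k$. If $a\le2/3$, then for each even $n$ with $128p^4a^{-2}\log k\le n\le k$, some design with $\rho\le r$ satisfies the same inequality.*

Proof: (i) For $h$ with at most $2p$ nonzero entries, put $V(h)=\|h\|^2-\|h\|_1^2/(2p)$, which is nonnegative. Since $r/(1+r)<1/(2p)$, (1) gives
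$$V(h)\le\|Uh\|^2\le2\|h\|^2.\tag{6}$$
Represent a signed set by a vector $s\in\{0,\pm1\}^k$ with $p$ nonzero entries. Let $C_s$ be the polyhedron of all $Uc$ such that $c$ has the same support as $s$ and $s_ic_i\ge1$ on it. Let $d(s,t)$ be the distance between $C_s$ and $C_t$. We claim that
$$\|U(t-s)\|\le5\,d(s,t).\tag{7}$$

Write $d=d(s,t)=\|Uh\|$, where $h$ is the coefficient vector of a point of $C_t$ minus that of a point of $C_s$. Put $v=t-s$ and $m=\|h\|_1/(2p)$. Wherever $v_i\ne0$, the entry $h_i$ has the sign of $v_i$ and $|h_i|\ge|v_i|$. If the two supports have union $E$ and share $l$ indexes, then
$$V(h)=\sum_{i\in E}(|h_i|-m)^2+lm^2.$$
At an index in only one support, $(h_i-mv_i)^2=(|h_i|-m)^2$. At a shared index, $|v_i|$ is 0 or 2, so $(h_i-mv_i)^2\le2(|h_i|-m)^2+2m^2$. Thus
$$\|h-mv\|^2\le2V(h)\le2d^2.$$
By (6), $\|U(h-mv)\|\le2d$, and so $m\|Uv\|\le3d$. This proves (7) if $m\ge1$. If $m<1$, then $(1-m)\|v\|\le\|h-mv\|$, so that $(1-m)\|Uv\|\le2d$. Adding the two bounds proves (7).

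Next let $t_1\ne t_2$ have exactly $p-j$ signed elements in common. Then $\|t_1-t_2\|^2\ge\|t_1-t_2\|_1=2j$, and (6) gives
$$\|U(t_1-t_2)\|^2\ge2j(p-j)/p\ge\min(j,p-j).\tag{8}$$
If $j=p$, the left side is at least $2p\lambda\ge a$. With (7), we get $d(s,t)^2\ge a/25$ for all $t\ne s$.

Fix $s$, and let $N(D)$ be the number of $t$, including $s$, with $d(s,t)\le D$. Put $J=\lfloor100D^2\rfloor$. If $J\ge p$, then $N(D)\le(2k)^J$. If $J<p$, sort these $t$ into at most $(2k)^{J+1}$ groups according to their first $J+1$ signed elements. By (7) and (8), two members of a group have $\min(j,p-j)\le J$, and hence $j\le J$. Every member of a group is therefore obtained from a fixed member by deleting $J$ signed elements and inserting $J$. So a group has at most $(2k)^{2J}$ members. In either case, for $D^2\ge a/25$,
$$\log N(D)\le(3J+1)L\le325LD^2/a.$$

List the signed sets by increasing distance from $s$. For $i\ge2$, the $i$th distance satisfies both $d_i^2\ge a/25$ and $d_i^2\ge a\log i/(325L)$. Lemma 2, applied to $y$ and the polyhedra $\theta C_t$, bounds the error probability by
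$$\sum_{i\ge2}e^{-\theta^2d_i^2/16}\,e^{-\theta^2d_i^2/16}\le e^{-a\theta^2/400}\sum_{i\ge2}i^{-2}<e^{-a\theta^2/400}.$$

(ii) We use Fano's inequality in the following form. Among $N\ge2$ normal distributions with identity covariance and squared distances between means at most $B$, no rule has average success probability above $(B/2+\log2)/\log N$.

For any design, fix $p-1$ active factors and let the last one vary. Then $B=4\theta^2$ and $N=k-p+1\ge\sqrt k$. This settles the case $a>2/3$.

For $a\le2/3$, put $\zeta=a/\{2p(2p-1)\}$, so that $\zeta\le r$. Form $N=\lfloor k/p\rfloor$ disjoint blocks of $p$ columns, and generate each row as follows. With probability $(2p-1)(r-\zeta)$, draw a random number in $\{-p,-p+2,\ldots,p\}$ with mean square $p^2/(2p-1)$. Then fill the blocks independently and uniformly, subject to each having that number as its sum. Such a random number exists because $1\le p^2/(2p-1)\le p^2$. Otherwise, use independent fair signs. Any leftover columns always receive independent fair signs.

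Under the first alternative, the expected product of two entries is $1/(2p-1)$ between blocks and $-1/(2p-1)$ within a block. Overall, these expectations are $r-\zeta$ and $-(r-\zeta)$. Since $n\zeta^2\ge8\log k$, Lemma 1 gives a design with $\rho\le r$ in which the indicator vectors $t_1,t_2$ of any two blocks satisfy
$$\|U(t_1-t_2)\|^2\le2p-2p(2p-1)(r-2\zeta)=4a.$$
Apply Fano's inequality with $B=4a\theta^2$ and $N\ge\sqrt k$. Q.E.D.

Thus, when only the bound $r$ is given and $k$ is large, the squared effect size needed for identification is of order $(\log k)/a$.

## 4 Remarks

It is natural to ask whether least squares would do as well as the rule of Section 3. Best subset regression chooses the $p$ columns with the smallest residual sum of squares. It can be far from optimal, even under the condition $\rho<1/(p-1)$ of Chen and Lin (1995).

**LEMMA 5** *For large even $p$ and $k=p^4$, there are designs with $\rho<1/(p-1)$ to which Corollary 1(i) applies, with $\theta_0^2\sim18\log p$, and which have the following property. For some $b$ whose active effects all have square $\sqrt p$, both best subset regression and the choice of the $p$ largest absolute conventional estimates fail with probability tending to one.*

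Proof: Put $\nu=p^{-1/2}$. With probability $1-\nu$, let the first $p$ entries of a row be uniform among sign vectors with sum zero. Otherwise, and in all other columns, use independent fair signs. Apply Lemma 1 with $\zeta=\nu/(4p)$ and $n=2\lceil64p^3\log k\rceil\le k$. The expected correlation matrix has entries $-(1-\nu)/(p-1)$ among the first $p$ columns, and its smallest eigenvalue is $\nu$. Hence $\rho<1/(p-1)$ and $\lambda\ge\nu/2$, so that $\varepsilon\to0$.

Let $b$ equal $p^{1/4}$ on the set $A$ of the first $p$ factors. Then $\|Ub\|^2\le5p/4$ and $\|Gb\|_\infty\to0$. Put $W=U'z$. From each of $p$ disjoint groups of $p^2$ inert factors, take the one with the largest $W_j$, and call the resulting set $T$. By Slepian's (1962) inequality, each group maximum is stochastically at least that of $p^2$ standard normal variables with common correlation $\zeta$. It therefore exceeds $\sqrt{\log p}$ with probability tending to one. By Markov's inequality, at least half of the group maxima do so, with probability tending to one.

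The correlation matrix of $T$ has eigenvalues at most 2. So the projection of $y$ on the columns in $T$ then has length at least $\frac12\sqrt{p\log p}-\|Ub\|$. Its projection on the columns in $A$ has length $O_P(\sqrt p)$. Hence best subset regression prefers $T$ to $A$.

The conventional estimates are $W+o(1)$. The first active factor has an estimate of size $O_P(1)$, which is exceeded by that of an inert factor. Q.E.D.

Chen and Lin (1995) also considered the single largest effect, say $b_m$. Their product bound for its ranking assumes $\rho\le1/3$, and this assumption can be dropped. Every term of $(\xi_m-\xi_i)'(\xi_m-\xi_j)$ is 0 or 4, so the differences between the $m$th conventional estimate and the others are nonnegatively correlated. Slepian's inequality then gives their bound for every two-level design with distinct columns.

The same argument applies to $\tilde b$. Under the conditions of Theorem 2, our rule therefore selects $A$ and gives factor $m$ the largest estimate with probability at least
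$$\prod_{i\ne m}\Phi\left(\frac{b_m-b_i-2\delta}{\sqrt{2(1+\eta)(1-\rho_{mi})}}\right)-\text{Prob}[(5)\text{ fails}]-(2k)^{-20}.$$
Here the true differences between effects take the place of the aliased ones.

The condition in Corollary 1(i) cannot be weakened to boundedness of $p\rho^2/\lambda$. The designs in Theorem 4(ii) have $p\rho^2/\lambda\le1/a$, and for a small fixed $a$ they require a large multiple of $\theta_0$. We do not know whether the factor $\log k$ in the condition can be removed. Nor have we found the exact constant in Theorem 4 when $p_0-p=O(\log k)$.

Finally, our rules require $p$ and $\sigma$, assume that inert effects are zero, and search over all sets of $p$ factors. The numerical constants are too large to be informative for designs with 12 or 24 runs. Whether a fast algorithm can attain the bound of Theorem 3 is left open.

## References

Amiraz, C., Krauthgamer, R. and Nadler, B. (2021), "Tight Recovery Guarantees for Orthogonal Matching Pursuit Under Gaussian Noise," *Information and Inference*, **10** 573-595.

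Bechhofer, R.E. (1954), "A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances," *Annals of Mathematical Statistics*, **25** 16-39.

Ben-Haim, Z., Eldar, Y.C. and Elad, M. (2010), "Coherence-Based Performance Guarantees for Estimating a Sparse Vector Under Random Noise," *IEEE Transactions on Signal Processing*, **58** 5030-5043.

Booth, K.H.V. and Cox, D.R. (1962), "Some Systematic Supersaturated Designs," *Technometrics*, **4** 489-495.

Butucea, C., Ndaoud, M., Stepanova, N.A. and Tsybakov, A.B. (2018), "Variable Selection with Hamming Loss," *Annals of Statistics*, **46** 1837-1875.

Cai, T.T. and Wang, L. (2011), "Orthogonal Matching Pursuit for Sparse Signal Recovery with Noise," *IEEE Transactions on Information Theory*, **57** 4680-4688.

Cai, T.T., Wang, L. and Xu, G. (2010), "Stable Recovery of Sparse Signals and an Oracle Inequality," *IEEE Transactions on Information Theory*, **56** 3516-3522.

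Chatterjee, S. (2005), "An Error Bound in the Sudakov-Fernique Inequality," arXiv:math/0510424.

Chen, J. and Lin, D.K.J. (1995), "On the Identifiability of a Supersaturated Design," *IIQP Research Report*, **RR-95-01**, University of Waterloo.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), "Comparison and Anti-Concentration Bounds for Maxima of Gaussian Random Vectors," *Probability Theory and Related Fields*, **162** 47-70.

Donoho, D.L. and Elad, M. (2003), "Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell^1$ Minimization," *Proceedings of the National Academy of Sciences*, **100** 2197-2202.

Gao, M. and Aragam, B. (2025), "Optimality and Computational Barriers in Variable Selection Under Dependence," arXiv:2510.03990.

Gao, Z. and Stoev, S. (2020), "Fundamental Limits of Exact Support Recovery in High Dimensions," *Bernoulli*, **26** 2605-2638.

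Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015), "Hypothesis Testing by Convex Optimization," *Electronic Journal of Statistics*, **9** 1645-1712.

Guo, Y., Zhu, Z. and Fan, J. (2020), "Best Subset Selection Is Robust Against Design Dependence," arXiv:2007.01478.

Ji, P. and Jin, J. (2012), "UPS Delivers Optimal Phase Diagram in High-Dimensional Variable Selection," *Annals of Statistics*, **40** 73-103.

Lin, D.K.J. (1993), "A New Class of Supersaturated Designs," *Technometrics*, **35** 28-31.

Ndaoud, M. (2020), "Scaled Minimax Optimality in High-Dimensional Linear Regression: A Non-Convex Algorithmic Regularization Approach," arXiv:2008.12236.

Ndaoud, M. and Tsybakov, A.B. (2020), "Optimal Variable Selection and Adaptive Noisy Compressed Sensing," *IEEE Transactions on Information Theory*, **66** 2517-2532.

Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exposé 5, École Polytechnique.

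Rasines, D.G. and Young, G.A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, **110** 597-614.

Slepian, D. (1962), "The One-Sided Barrier Problem for Gaussian Noise," *Bell System Technical Journal*, **41** 463-501.

Srivastava, J.N. (1975), "Designs for Searching Non-Negligible Effects," in *A Survey of Statistical Design and Linear Models*, North-Holland, 507-519.

Tian, X. and Taylor, J. (2018), "Selective Inference with a Randomized Response," *Annals of Statistics*, **46** 679-710.

Wu, C.F.J. (1993), "Construction of Supersaturated Designs Through Partially Aliased Interactions," *Biometrika*, **80** 661-669.
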